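# Full Acceleration of Model Averaging with Momentum at Both Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block momentum is a common way to speed up $K$-step model averaging. Cong and Liu left open the analysis of methods in which the learners use momentum too. We study this question for learners that keep no state between rounds, and find that the answer depends on their momentum schedule. If it is constant or decreasing, then in the worst case no constant block momentum and server step size improves on the use of momentum at one level. If it is warmed up from zero in every round, the two speedups multiply. On convex objectives, $N$ rounds give the optimal optimization error $O(1/(KN)^2)$, against $O(1/(KN^2))$ for earlier accelerated local methods. On quasi-self-concordant objectives, such as logistic regression, the method matches fully synchronous accelerated SGD with a number of rounds that depends on neither the accuracy nor the smoothness constant. We also obtain an accelerated rate for weakly convex objectives.

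## I. Introduction

Large models are trained on many processors, and communication often limits the speed of training. In $K$-step averaging (K-AVG, or local SGD) [1, 2], each of $P$ learners takes $K$ stochastic gradient steps before the models are averaged. After $N$ rounds each learner has taken $S=KN$ steps.

The natural benchmark is accelerated SGD with communication after every step. For an $L$-smooth convex objective, gradient variance $\sigma^2$ and initial distance $D$, it has the optimal error [3]
$$
O\Big(\frac{LD^2}{S^2}+\frac{\sigma D}{\sqrt{PS}}\Big). \tag{1}
$$
Local methods attain (1) on quadratics [4]. On general smooth convex objectives, no method with $N$ rounds beats the better of accelerated minibatch SGD and a single accelerated learner, up to logarithms [5]. It is therefore of interest how far beyond quadratics (1) survives.

Momentum can enter model averaging at two levels. Block momentum, applied by the server, was introduced in [6] and is used in SlowMo [7] and DiLoCo [8]. Cong and Liu [9] analyze it under the name M-AVG. They report that adding learner momentum works well, and leave its analysis open. The guarantees in [7, 10] allow learner momentum but are not accelerated, and [11] studies the two momenta on quadratic models.

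Beyond quadratics, the accelerated guarantees for local methods are those of FedAc [12], with momentum on the learners, and of Khaled et al. [13], with momentum on the server. Both have $LD^2/(KN^2)$ in place of the first term of (1). FedAc gives up the factor $K$ deliberately, because Nesterov's method can amplify differences between learners exponentially [12, 14]. In both bounds, the number of rounds needed for linear speedup grows with $S$. Few rounds are known to suffice under strong convexity, with constants depending on the condition number [15], and for a stochastic Newton method that uses Hessian-vector products [16]. Neither result is accelerated.

This paper proposes warm-up momentum averaging (W-AVG). As in M-AVG, a learner receives one model, returns one model and remembers nothing. The contributions are as follows.

- W-AVG has optimization error $O(LD^2/S^2)$ for every $K$ and $N$. If the objective is quasi-self-concordant with constant $\alpha$, it attains all of (1) once $N\ge\alpha DP$.
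- On weakly convex objectives, it gives an accelerated rate with a number of rounds that can be bounded independently of $L$ and $\sigma$.
- With constant or decreasing learner momentum, the two speedups do not multiply.

The upper bounds rest on two facts that are, to our knowledge, new. First, the last iterate of Nesterov's method satisfies the same three-point inequality as one gradient step of length about $\eta K^2/8$. Second, the harm caused by disagreement between learners is offset by the gain from averaging them, so stability is not needed.

That a three-point inequality suffices for acceleration is classical [17, 18]. Its use for several plain descent steps appears in [19], and [20] puts momentum around a stochastic inner loop. Catalyst [21] accelerates inner solvers, but changes the objective they see.

Section II gives the algorithm and assumptions. Section III proves the convergence results, compares W-AVG with M-AVG and derives tuning guidelines. Section IV concludes.

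*Notations:* $\|\cdot\|$ is the Euclidean norm and $x\wedge y=\min\{x,y\}$. A superscript $j$ indexes learners, and $\operatorname{avg}$ is the average over them. $C$ and $O(\cdot)$ denote absolute constants. We write
$$
\Gamma(M)=\frac{M^2+5M+2}{8}\in\Big[\frac{M^2}{8},\,M^2\Big]\qquad(M\ge1).
$$

## II. Algorithm and Model

We minimize $F:\mathbb R^d\to\mathbb R$ under the following conditions.

**Assumption 1.**

- $\nabla F$ is $L$-Lipschitz.
- $F\ge F^*$ for a constant $F^*$. We write $f=F-F^*$.
- Given the past, the learners' mini-batch gradients are independent and unbiased, with variance at most $\sigma^2$.

Gradients need not be bounded. For convex $F$, let $\alpha$ be the smallest nonnegative number such that
$$
\alpha F-\langle\nabla F,e\rangle\ \text{ is convex for every unit vector } e, \tag{2}
$$
and let $\alpha=\infty$ if there is none. For $F\in C^3$, condition (2) reads $|\nabla^3F[e,v,v]|\le\alpha\nabla^2F[v,v]$, which is quasi-self-concordance [22].

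Quadratics have $\alpha=0$. Logistic regression with features of norm at most $r$ has $\alpha\le r$. Adding a convex quadratic, however stiff, does not increase $\alpha$.

Both levels of W-AVG use the schedule
$$
\beta_k=\frac{\max\{k-2,0\}}{k+1}. \tag{3}
$$

**Algorithm 1 (W-AVG).** Choose $a_0$ and set $a_{-1}=a_0$. For $n=1,\dots,N$:

1. The server broadcasts $w_n=a_{n-1}+\beta_n(a_{n-1}-a_{n-2})$.
2. Each learner sets $x^j_{-1}=x^j_0=w_n$ and computes, for $k=1,\dots,K$,
$$
y^j_k=x^j_{k-1}+\beta_k(x^j_{k-1}-x^j_{k-2}),\qquad x^j_k=y^j_k-\eta\nabla F(y^j_k;\xi^j_{n,k}).
$$
3. The server sets $a_n=\operatorname{avg}x^j_K$.

The output is $a_N$. We call $\tau=\eta\Gamma(K)$ the effective step of a round, and $T=\tau\Gamma(N)$ the effective step of the run.

## III. Main Results

### A. Convergence of W-AVG

**Theorem 1.** *Let $F$ be convex and satisfy Assumption 1.*

*(a) Let $\eta\le1/(4L)$. For every $u\in\mathbb R^d$ and $\rho\in(0,\infty]$,*
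$$
\mathbb E\big[(\|a_N-u\|^2+2Tf(a_N))\wedge\rho^2\big]\le\|a_0-u\|^2+2Tf(u)+2T\eta\sigma^2S\vartheta, \tag{4}
$$
*where*
$$
\vartheta=\min\Big\{1,\ \frac1P+\frac{17\alpha\rho}{N},\ \frac1P+40\tau L\Big\}.
$$
*The middle entry is omitted if $\alpha$ or $\rho$ is infinite.*

*(b) Suppose $F(x^*)=F^*$ and $\|a_0-x^*\|\le D$. There is a step size for which, with probability at least $0.9$,*
$$
f(a_N)\le C\left[\frac{LD^2}{S^2}+\frac{\sigma D}{\sqrt{PS}}+\min\left\{\frac{\sigma D}{\sqrt S},\ \frac{\sigma D}{\sqrt S}\sqrt{\frac{\alpha D}{N}},\ \frac{(L\sigma^2D^4)^{1/3}}{K^{1/3}N}\right\}\right]. \tag{5}
$$
*Without the middle entry of the minimum, (5) can also be achieved in expectation.*

**Remark.** For $N\ge\alpha DP$, the bound (5) reduces to (1), however large $K$ and $L$ are. The last entry of the minimum is the drift term of FedAc for smooth convex objectives [12], so the better first term costs nothing in drift.

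The proof uses one algebraic lemma twice, once for the learners and once for the server. For a horizon $M$, put $H=M(M+1)$, $c_0=0$ and, for $1\le k\le M$,
$$
h_k=\frac{k+1}{2}\Big(1-\frac{k(k-1)}{H}\Big),\qquad
c_k=\sum_{i\le k}h_i=\frac{k(k+3)}4-\frac{(k-1)k(k+1)(k+2)}{8H}.
$$

**Lemma 2.** *We have $c_M=\Gamma(M)$ and $c_k\ge\max\{h_k^2,k^2/8\}$. Let $f$ be convex, and let $u$ and $x_{-1}=x_0,x_1,\dots,x_M$ be arbitrary points. Define*
$$
y_k=x_{k-1}+\beta_k(x_{k-1}-x_{k-2}),\qquad u_k=\frac{c_{k-1}x_{k-1}+h_ku}{c_k},
$$
$$
\begin{aligned}
Q_k(x)&=c_k\|x-u_k\|^2+(1-h_k^2/c_k)\|x_{k-1}-u\|^2,\\
A_k&=Q_k(y_k)+2\eta\,[c_kf(u_k)+(c_M-c_k)f(u)],\\
B_k&=Q_k(x_k)+2\eta\,[c_kf(x_k)+(c_M-c_k)f(u)].
\end{aligned}
$$
*Then*
$$
A_1=\|x_0-u\|^2+2\eta c_Mf(u),\qquad A_{k+1}\le B_k,\qquad B_M\ge\|x_M-u\|^2+2\eta c_Mf(x_M).
$$
*Each relation holds separately for the quadratic parts and for the function-value parts.*

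*Proof.* Since $H\ge k(k+1)$, we have $c_k\ge\Gamma(k)\ge k^2/8$, with $c_M=\Gamma(M)$. Let $s=1-k(k-1)/H\in(0,1]$. Then $h_i\ge s(i+1)/2$ for $i\le k$, so
$$
c_k\ge sk(k+3)/4\ge s(k+1)^2/4\ge h_k^2.
$$

The formula for $A_1$ follows from $h_1=c_1=1$. The function-value part of $A_{k+1}\le B_k$ is the convexity inequality $c_{k+1}f(u_{k+1})\le c_kf(x_k)+h_{k+1}f(u)$.

For the quadratic parts, put $p=x_k-u$ and $v=x_k-x_{k-1}$. Expanding the squares gives
$$
\begin{aligned}
Q_k(x_k)&=\|p\|^2+2(h_k-1)\langle p,v\rangle+(c_k-2h_k+1)\|v\|^2,\\
Q_{k+1}(y_{k+1})&=\|p\|^2+2\beta_{k+1}h_{k+1}\langle p,v\rangle+\beta_{k+1}^2c_{k+1}\|v\|^2.
\end{aligned}
$$
Substituting $\beta_{k+1}=(k-1)/(k+2)$ shows that $h_k-1=\beta_{k+1}h_{k+1}$ and
$$
c_k-2h_k+1-\beta_{k+1}^2c_{k+1}=(k-1)\Big[\frac{5k+4}{4(k+2)^2}+\frac{3k(k+1)(2k+3)}{8H(k+2)}\Big]\ge0 .
$$
Hence $Q_{k+1}(y_{k+1})\le Q_k(x_k)$. Finally, $h_M=1$ and $c_M\ge1$ give $Q_M(x_M)\ge\|x_M-u\|^2$. ∎

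Say that a map $\Phi$ has the *three-point property with step $\eta$* if
$$
\|\Phi(y)-u\|^2+2\eta f(\Phi(y))\le\|y-u\|^2+2\eta f(u)\qquad\text{for all }y,u. \tag{6}
$$

**Corollary 3.** *Let $f$ be convex and let $\Phi$ satisfy (6). If $x_k=\Phi(y_k)$, then the map $x_0\mapsto x_M$ has the three-point property with step $\eta\Gamma(M)$.*

*Proof.* Inequality (6) at $(y_k,u_k)$ says $B_k\le A_k$. Lemma 2 then gives $B_M\le A_1$. ∎

Nesterov's method thus returns a map of the same kind as the one it accelerates. It can be nested any number of times, losing a factor of at most $8$ per level.

A gradient step with $\eta\le1/L$ satisfies (6). More generally, let $x=y-\eta(\nabla F(y)+b)$. Smoothness and convexity give $f(x)\le f(u)+\langle\nabla F(y),x-u\rangle+\|x-y\|^2/(2\eta)$, which rearranges to
$$
\|x-u\|^2+2\eta f(x)\le\|y-u\|^2+2\eta f(u)-2\eta\langle b,x-u\rangle. \tag{7}
$$
We next add noise and averaging.

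**Lemma 4.** *Under the hypotheses of Theorem 1(a), let one round start from $w$ and produce the average $a$. Fix $u$ and put*
$$
\Psi=\|w-u\|^2+2\tau f(u),\qquad \Psi'=\|a-u\|^2+2\tau f(a),\qquad V=2\eta\sigma^2\tau K.
$$
*For every $R\in(0,\infty]$,*
$$
\mathbb E[\Psi'\wedge R^2]\le\Psi\wedge R^2+V\min\Big\{1,\ \frac1P+6\alpha R,\ \frac1P+40\tau L\Big\},
$$
*where the middle entry is omitted if $\alpha$ or $R$ is infinite.*

*Proof.* We may assume $\Psi<R^2$. Apply Lemma 2 with $M=K$ to each learner, which gives $u^j_k,A^j_k,B^j_k$. Apply it also to the mean sequence $\bar x_k=\operatorname{avg}x^j_k$, which gives $\bar y_k,\bar u_k,\bar A_k,\bar B_k$. Every term in these potentials is nonnegative.

Put $\mathcal A_k=\operatorname{avg}A^j_k$. Then $\bar A_1=\mathcal A_1=\Psi$, and Jensen's inequality gives
$$
\bar A_k\le\mathcal A_k,\qquad \Psi'\le\bar B_K\le\operatorname{avg}B^j_K.
$$
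Let $e_k=2c_k\eta^2\sigma^2$. These numbers are nondecreasing and sum to at most $V$.

*First bound.* Adding centered noise of variance $\eta^2\sigma^2$ to $x_k$ raises the expectation of $B_k$ by at most $c_k(1+\eta L)\eta^2\sigma^2\le e_k$. With (7) for $b=0$, this gives $\mathbb EB^j_k\le\mathbb EA^j_k+e_k$. Therefore $\mathbb E\Psi'\le\Psi+V$ and
$$
\mathbb E\mathcal A_k\le\Psi+(k-1)e_k. \tag{8}
$$

*Second bound.* Condition on the past before step $k$, and drop the index $k$. Put
$$
g^j=\nabla F(y^j),\qquad\bar g=\operatorname{avg}g^j,\qquad g=\nabla F(\bar y),\qquad J=\operatorname{avg}F(y^j)-F(\bar y).
$$
Let $x^\circ=\bar y-\eta\bar g$, and let $B^\circ$ be $\bar B$ evaluated with $x^\circ$ in place of $\bar x$. Independence gives $\mathbb E\bar B\le B^\circ+e/P$. We bound $B^\circ$ in two ways.

Jensen's inequality for the functions in (2) gives $\|\bar g-g\|\le\alpha J$. Also $c\|x^\circ-\bar u\|^2\le B^\circ$. So (7) yields
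$$
B^\circ\le\bar A+2\eta\alpha J\sqrt{cB^\circ}. \tag{9}
$$

For the other estimate, convexity gives
$$
\|y^j-u^j\|^2+2\eta f(u^j)\ge\|y^j-\eta g^j-u^j\|^2+2\eta f(y^j)-\eta^2\|g^j\|^2,
$$
and smoothness gives $2\eta f(x^\circ)\le2\eta f(\bar y)-2\eta^2\langle g,\bar g\rangle+L\eta^3\|\bar g\|^2$. Average the first inequality, apply Jensen's inequality to the squared distances, and use the second. With $W=\operatorname{avg}\|g^j-g\|^2$, the result is
$$
\frac{\mathcal A-B^\circ}{c}\ge2\eta J-\eta^2\big(W-\|g\|^2+\eta L\|\bar g\|^2\big).
$$
Since $\|\bar g\|^2\le2\|g\|^2+2W$ and $\eta L\le1/4$, the bracket is at most $3W/2$. Averaging the standard inequality
$$
\|g^j-g\|^2\le2L\big(F(y^j)-F(\bar y)-\langle g,y^j-\bar y\rangle\big)
$$
gives $W\le2LJ$. Hence
$$
B^\circ+c\eta J\le\mathcal A. \tag{10}
$$

The disagreement $J$ is a loss in (9) and a gain in (10). Eliminating it gives
$$
B^\circ-\bar A\le2\alpha\sqrt{B^\circ/c}\;(\mathcal A-B^\circ). \tag{11}
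$$
Put $\theta=2\alpha R/\sqrt c$. We claim that
$$
B^\circ\wedge R^2\le\frac{\bar A\wedge R^2+\theta\mathcal A}{1+\theta}. \tag{12}
$$
There are three cases.

- If $\bar A\ge R^2$, then $\mathcal A\ge R^2$, and the right side is at least $R^2$.
- If $\bar A<R^2$ and $B^\circ\le R^2$, then (10) and (11) give $B^\circ-\bar A\le\theta(\mathcal A-B^\circ)$, which is (12).
- If $\bar A<R^2$ and $B^\circ=t^2R^2$ with $t>1$, then (11) gives $\theta(\mathcal A-R^2)\ge\theta(\mathcal A-B^\circ)\ge tR^2-\bar A/t\ge R^2-\bar A$, which is again (12).

Restore the index, set $\bar A_{K+1}=\Psi'$, and let $d_k=\mathbb E[\bar A_k\wedge R^2]-\Psi$. Truncation is concave and increasing, so Lemma 2, (8) and (12) give
$$
d_{k+1}\le\max\{d_k,0\}+\theta_k(k-1)e_k+e_k/P,\qquad d_1=0.
$$
Since $c_k\ge k^2/8$, we have $\theta_k(k-1)\le6\alpha R$. Summing gives $d_{K+1}\le V(1/P+6\alpha R)$.

*Third bound.* By the first bound, we may assume $\tau L\le1/40$ and $P\ge2$. Fix two learners, and write $\delta x_k,\delta y_k,\delta u_k$ for the differences of their points. These follow the recursions of Lemma 2 with starting point $0$ and $u=0$.

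Let $q$ be the largest expectation of $Q_k(\delta y_k)$ or $Q_k(\delta x_k)$ over $k\le K$. Then $\delta y_k-\delta u_k$ and $\delta x_k-\delta u_k$ have $L^2$ norm at most $\sqrt{q/c_k}$. From $c_k\delta u_k=c_{k-1}\delta x_{k-1}$, induction gives
$$
\|\delta x_k\|_{L^2},\ \|\delta y_k\|_{L^2}\le k\sqrt{q/c_k}\le\sqrt{8q}.
$$
Put $\epsilon_k=\eta L\sqrt{8c_k}$, so that $\sum_k\epsilon_k\le8\tau L\le1/5$. The two exact gradients differ by at most $L\|\delta y_k\|$. Step $k$ therefore raises the expected quadratic part by at most $(2\epsilon_k+\epsilon_k^2)q+e_k$. Summing gives $q\le0.44q+V$, so $q\le2V$.

Now define $\hat A_k$ as the quadratic part of $\bar A_k$ plus the average function-value part of the $A^j_k$. Define $\hat B_k$ in the same way. Lemma 2 gives $\hat A_1=\Psi$, $\hat A_{k+1}\le\hat B_k$ and $\hat B_K\ge\Psi'$. Conditionally on the past before step $k$,
$$
\begin{aligned}
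\mathbb E\|\bar x-\bar u\|^2&\le\|\bar y-\bar u\|^2-2\eta\langle\bar g,\bar y-\bar u\rangle+\eta^2\|\bar g\|^2+\eta^2\sigma^2/P,\\
2\eta\,\mathbb Ef(x^j)&\le2\eta f(u^j)+2\eta\langle g^j,y^j-u^j\rangle-\eta^2\|g^j\|^2+L\eta^3\sigma^2.
\end{aligned}
$$
Averaging the second line and adding the first gives
$$
\mathbb E[\hat B_k-\hat A_k]\le\frac{\eta c_k}{P^2}\sum_{i,j}\mathbb E\big\langle g^i-g^j,(y^i-u^i)-(y^j-u^j)\big\rangle+\frac{e_k}{2}\Big(\frac1P+\eta L\Big).
$$
The bounds on differences show that the first term is at most $2V\epsilon_k$. Summing over $k$ gives $\mathbb E\Psi'\le\Psi+V(1/P+17\tau L)$. ∎

*Proof of Theorem 1.* (a) Apply Lemma 2 to the server, with $M=N$, $x_n=a_n$, $y_n=w_n$ and $\tau$ in place of $\eta$. Then
$$
A_n=c_n\Psi_n+r_n,\qquad B_n=c_n\Psi_n'+r_n,
$$
where $\Psi_n,\Psi'_n$ are as in Lemma 4 with comparison point $u_n$. Both $u_n$ and $r_n\ge0$ are determined before round $n$.

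If $r_n\ge\rho^2$, then $A_n\wedge\rho^2=B_n\wedge\rho^2$. Otherwise apply Lemma 4 with $R^2=(\rho^2-r_n)/c_n\le\rho^2/c_n$. In both cases,
$$
\mathbb E[B_n\wedge\rho^2]\le\mathbb E[A_n\wedge\rho^2]+c_nV\min\Big\{1,\ \frac1P+\frac{6\alpha\rho}{\sqrt{c_n}},\ \frac1P+40\tau L\Big\}.
$$
The last term is nondecreasing in $c_n$, so it is at most $\Gamma(N)V\vartheta$. Summing over $n$ proves (4), because $N\Gamma(N)V=2T\eta\sigma^2S$.

(b) Take $u=x^*$ and $\rho^2=20D^2$. Let $\eta$ be the largest step size not exceeding $1/(4L)$ for which $2T\eta\sigma^2S\vartheta\le D^2$. By (4) and Markov's inequality, with probability at least $0.9$,
$$
f(a_N)\le\frac{10D^2}{T}\le\frac{640D^2}{\eta S^2}.
$$
Since $T\le\eta S^2$ and $\tau\le\eta K^2$, the noise constraint is met by a small constant times any of
$$
\eta_1=\frac{D}{\sigma S^{3/2}},\qquad
\frac{\eta_1}{\sqrt{1/P+\alpha D/N}},\qquad
\min\Big\{\eta_1\sqrt P,\ \Big(\frac{D^2}{\sigma^2S^3K^2L}\Big)^{1/3}\Big\}.
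$$
These give the three entries in (5). For the bound in expectation, choose $\eta$ in the same way with $\rho=\infty$. ∎

We make two observations about (5).

- **Arbitrary smooth convex objectives.** Up to a constant, the bound is never worse than that of one accelerated learner running without interruption. This holds although every learner loses its momentum $N$ times.
- **Beating both baselines.** Fix $N\ge\alpha DP$ and let $K$ grow. The bound for accelerated minibatch SGD stalls at $LD^2/N^2$, and a single learner loses a factor $\sqrt P$. W-AVG attains (1). By [5], this is impossible without some condition such as (2).

### B. Nonconvex objectives

Suppose that $F+\frac\ell2\|\cdot\|^2$ is convex for some $\ell\in(0,L]$. Every $L$-smooth function qualifies with $\ell=L$. Following [23], we measure stationarity by the Moreau envelope
$$
\hat F(v)=\min_u\{F(u)+2\ell\|u-v\|^2\}.
$$
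If $\hat v$ is the minimizer, then $\nabla\hat F(v)=4\ell(v-\hat v)=\nabla F(\hat v)$.

We use the standard proximal reduction [24]. Stage $s$ runs $N$ rounds of W-AVG from $v_s$ on $F+\ell\|\cdot-v_s\|^2$, with $\eta$ chosen so that $T=1/(2\ell)$. Its output is $v_{s+1}$. Here the learners also need the anchor $v_s$.

In this subsection, $\alpha$ is the constant (2) of $F+\ell\|\cdot\|^2$. If $F\in C^3$ has an $L_2$-Lipschitz Hessian, then $\alpha\le L_2/\ell$.

**Theorem 5.** *Under Assumption 1, let $f(v_0)\le\Delta$ and $0<\varepsilon^2\le\ell\Delta$. Suppose that*
$$
KN\ge C\Big(\sqrt{L/\ell}+\frac{\sigma^2}{P\varepsilon^2}\Big),\qquad
N\ge C\min\big\{\alpha P\sqrt{\Delta/\ell},\ \sqrt{PL/\ell}\big\}.
$$
*Let $I=\lceil214\,\ell\Delta/\varepsilon^2\rceil$, and draw $s$ uniformly from $\{0,\dots,I-1\}$. Then $\|\nabla\hat F(v_s)\|\le\varepsilon$ with probability at least $0.8$.*

*Proof.* Each stage objective is convex, $3L$-smooth and at least $F^*$. For $C$ large enough, $\eta\le32/(\ell K^2N^2)\le1/(12L)$. Take $\rho^2=20\Delta/\ell$. Since $\tau\le4/(\ell N^2)$, the condition on $N$ gives $\vartheta\le2/P$. Hence
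$$
\eta\sigma^2KN\vartheta\le\frac{64\sigma^2}{\ell PKN}\le\frac\Delta I.
$$
Put $Z_s=f(v_s)\wedge20\Delta$. Multiplying (4) by $\ell$, with $u=\hat v_s$, gives
$$
\mathbb E[Z_{s+1}\mid v_0,\dots,v_s]\le\hat F(v_s)-F^*+\frac\Delta I\le f(v_s)-\frac{3}{32\ell}\|\nabla\hat F(v_s)\|^2+\frac\Delta I.
$$
The second inequality holds because the function minimized in $\hat F$ is $3\ell$-strongly convex.

Let $\nu$ be the first $s$ with $Z_s=20\Delta$. Summing up to $\nu\wedge I$ yields
$$
\mathbb EZ_{\nu\wedge I}+\frac3{32\ell}\,\mathbb E\sum_{s<\nu\wedge I}\|\nabla\hat F(v_s)\|^2\le2\Delta.
$$
So $\Pr(\nu\le I)\le0.1$. The probability that $s<\nu$ and $\|\nabla\hat F(v_s)\|>\varepsilon$ is at most $64\ell\Delta/(3I\varepsilon^2)<0.1$. ∎

When the requirement on $N$ does not exceed that on $KN$, each learner needs
$$
O\Big(\frac{\sqrt{L\ell}\,\Delta}{\varepsilon^2}+\frac{\ell\Delta\sigma^2}{P\varepsilon^4}\Big)\ \text{steps, in}\ \ O\Big(\frac{\ell\Delta}{\varepsilon^2}\big(1+\alpha P\sqrt{\Delta/\ell}\big)\Big)\ \text{rounds}.
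$$
The step count combines the accelerated term of [24] with linear speedup. The round count involves neither $L$ nor $\sigma$. For comparison, the guarantee of [9], which is stated for $\|\nabla F\|$, needs at least order $L\Delta/\varepsilon^2$ rounds.

### C. Comparison with M-AVG

We now show that the warm-up matters even without noise. Let $\sigma=0$, let $F$ be $m$-strongly convex with minimizer $x^*$ and minimum $F^*$, and put $\kappa=L/m$. All learners then compute the same map $\Phi$.

• **With warm-up, the speedups multiply.** A constant block momentum suffices, by the usual accelerated proximal argument.

**Lemma 6.** *Let $\Phi$ have the three-point property with step $\tau$. Let $\lambda\in(0,1)$ solve $\lambda^2=\tau m(1-\lambda)$, and put $\mu=(1-\lambda)^2$. If $a_{-1}=a_0$ and $a_n=\Phi(a_{n-1}+\mu(a_{n-1}-a_{n-2}))$, then*
$$
f(a_n)\le2(1-\lambda)^nf(a_0).
$$

*Proof.* Translate so that $x^*=0$. Put $z_n=a_{n-1}+(a_n-a_{n-1})/\lambda$ and $u=(1-\lambda)a_{n-1}$, and let $w_n$ be the argument of $\Phi$. Then
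$$
a_n-u=\lambda z_n,\qquad w_n-u=\lambda\,[\lambda a_{n-1}+(1-\lambda)z_{n-1}].
$$
Convexity of the squared norm and strong convexity of $f$ give
$$
\begin{aligned}
\|w_n-u\|^2&\le\lambda^3\|a_{n-1}\|^2+\lambda^2(1-\lambda)\|z_{n-1}\|^2,\\
2\tau f(u)&\le2\tau(1-\lambda)f(a_{n-1})-\lambda^3\|a_{n-1}\|^2.
\end{aligned}
$$
By (6), the quantity $2\tau f(a_n)+\lambda^2\|z_n\|^2$ contracts by $1-\lambda$ in each round. Its initial value is at most $4\tau f(a_0)$. ∎

With $\eta=1/L$, Corollary 3 gives $\tau m\ge K^2/(8\kappa)$. For $K\le\sqrt\kappa$, the two momenta therefore halve the error in $O(\sqrt\kappa/K)$ rounds. This is the optimal total of $O(\sqrt\kappa)$ gradients.

Each momentum alone gives a weaker guarantee. Plain gradient steps satisfy (6) with step $K/L$, as one sees by summing (7) and using the decrease of $f$. Block momentum alone thus needs $O(\sqrt{\kappa/K})$ rounds. Learner momentum alone needs $O(\kappa/K^2)$ rounds, by (6) with $u=x^*$.

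• **Without warm-up, they do not.** Consider learners that start from $x_{-1}=x_0=w$, run
$$
y_k=x_{k-1}+\beta_k'(x_{k-1}-x_{k-2}),\qquad x_k=x_{k-1}+\beta_k(x_{k-1}-x_{k-2})-\eta\nabla F(y_k),
$$
and return $\Phi(w)=x_K$. In place of (3), assume
$$
1\ge\beta_1\ge\dots\ge\beta_K\ge0,\qquad0\le\beta_k'\le\beta_k.
$$
Let the server run
$$
w_n=a_{n-1}+\mu'(a_{n-1}-a_{n-2}),\qquad a_n=a_{n-1}+\mu(a_{n-1}-a_{n-2})+\gamma(\Phi(w_n)-w_n),
$$
with $\gamma>0$, $\mu\in[0,1)$ and $\mu'\in\{0,\mu\}$. This covers Polyak and Nesterov momentum at either level. The server of M-AVG is $\gamma=1$, $\mu'=0$.

**Theorem 7.** *There is an absolute constant $C_0$ with the following property. For every $K$, every $0<m\le L$ and every choice of the parameters above, there are $\lambda_\pm\in[m,L]$ such that, on*
$$
F(x)=\tfrac12\lambda_+\max\{x,0\}^2+\tfrac12\lambda_-\min\{x,0\}^2
$$
*and from $a_{-1}=a_0=1$,*
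$$
\limsup_{n\to\infty}|a_n|^{1/n}\ge1-C_0\max\big\{\sqrt{K/\kappa},\ K^2/\kappa\big\}.
$$

**Remark.** Halving the error then takes order $\min\{\sqrt{\kappa/K},\kappa/K^2\}$ rounds or more, which momentum at one level already achieves. At $K=\kappa^{1/3}$ this is $\kappa^{1/3}$, against $\kappa^{1/6}$ with warm-up.

*Proof.* Take $C_0\ge10^6$ large, and suppose the conclusion fails for all $\lambda_\pm$. Then $K^2/\kappa<1/C_0$. We extract constraints from quadratics and then construct a function on which the method diverges.

*Step 1: quadratics.* On $\lambda x^2/2$, write $\gamma(\Phi(w)-w)=-s(\lambda)w$. The server has characteristic polynomial
$$
\chi_s(z)=(z-1)(z-\mu)+s\big((1+\mu')z-\mu'\big).
$$
If $s=0$, then $a_n\equiv1$, which is excluded. Otherwise the initial state $(1,1)$ is not an eigenvector of the companion matrix, so $\limsup|a_n|^{1/n}$ is the largest modulus of a root.

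Both roots $z_1,z_2$ thus lie in the open unit disc. From $\chi_s(\pm1)>0$ we get $0<s(\lambda)<4$ on $[m,L]$. Moreover,
$$
(1-z_1)(1-z_2)=s,\qquad(1-z_1)+(1-z_2)\ge1-\mu.
$$
Some root therefore lies within $\min\{\sqrt s,\,2s/(1-\mu)\}$ of $1$. At $\lambda=m$, this forces
$$
s(m)>\frac{C_0^2K}{\kappa},\qquad s(m)>\frac{C_0(1-\mu)K^2}{2\kappa}. \tag{13}
$$

*Step 2: $\eta L\le20$.* On $\lambda x^2/2$, with $w=1$ and $t=\eta\lambda$,
$$
x_k=\big(1+\beta_k-t(1+\beta'_k)\big)x_{k-1}-(\beta_k-t\beta'_k)x_{k-2}.
$$
Induction gives $|x_K-1|\le t(4+3t)^{K-1}$. If $t\ge20$, it also gives $|x_k|\ge(t-3)|x_{k-1}|$, and hence $|x_K-1|\ge(t/2)^K$. So $\eta L>20$ would imply
$$
s(m)\le s(L)\,\frac2\kappa\Big(\frac{8+6\eta m}{\eta L}\Big)^{K-1}\le\frac8\kappa,
$$
contrary to (13).

*Step 3: the learner overshoots.* For this schedule, put $h_K=1$, $h_k=1+\beta_{k+1}h_{k+1}$ and $\tau=\eta\sum_kh_k$. Unrolling the recursion gives
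$$
x_K=w-\eta\sum_ih_iF'(y_i),\qquad y_k=w-\eta\sum_{i<k}h_{i,k}F'(y_i),\qquad0\le h_{i,k}\le h_i. \tag{14}
$$
The schedule is nonincreasing, so $h_k\le h_1\le K$. In particular, $\tau m\le20K^2/\kappa\le10^{-4}$.

On a quadratic with $\lambda\tau\le1/4$, induction in (14) gives $y_k/w\in[3/4,1]$. Hence
$$
\tfrac34\gamma\lambda\tau\le s(\lambda)\le\gamma\lambda\tau. \tag{15}
$$
Combining (13) with (15) at $\lambda=m$ gives
$$
\gamma\eta Lh_1>C_0^2,\qquad1-\mu<10^{-4}\gamma. \tag{16}
$$
If $L\tau\le1/4$, then (15) and (16) would give $s(L)>4$. So $\lambda_0=1/(4\tau)$ lies in $[m,L]$. From $3\gamma/16\le s(\lambda_0)<4$ we get $\gamma<22$.

Take $\lambda_+=L$ and any $\lambda_-\in[m,\lambda_0]$. A learner started at $w<0$ stays on the negative side. By positive homogeneity, $\gamma(\Phi(w)-w)$ equals $-bw$ for $w<0$, where $b=s(\lambda_-)$. For $w>0$ it equals $-s_+w$ for some number $s_+$.

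To bound $s_+$, start at $w=1$ and put
$$
\Pi=\eta\sum_{i:\,y_i>0}h_iF'(y_i)\ge\eta Lh_1.
$$
By (14), every $y_k$ is at least $-\Pi$. The negative gradients therefore contribute at most $\tau\lambda_-\Pi\le\Pi/4$ to $x_K$. It follows that
$$
s_+\ge\tfrac34\gamma\Pi\ge\tfrac34C_0^2. \tag{17}
$$

*Step 4: choice of $\lambda_-$.* Let $b_0=10^{-4}\gamma$. By (15) and continuity, $b$ can take any value in $[b_0,4b_0]$. On this interval, $1-\mu\le b\le0.01$.

Put $r=\sqrt{\mu-b\mu'}\ge1-2b$. Since $(1-r)^2<b<(1+r)^2$, the roots of $\chi_b$ are $re^{\pm i\omega}$, where
$$
b=(1-r)^2+4r\sin^2(\omega/2).
$$
This gives $0.9\sqrt b\le\omega\le1.1\sqrt b$. As $b$ crosses $[b_0,4b_0]$, the number $\pi/\omega$ changes by more than $1$. Choose $\lambda_-$ so that $\pi/\omega=q+\frac12$ for an integer $q$. Then $q\ge20$ and $r^q\ge1-2bq\ge0.3$.

The sequence $U_l=r^{l-1}\sin(l\omega)/\sin\omega$ solves the recursion with characteristic polynomial $\chi_b$. For $1\le l\le q+1$ we have $|\sin l\omega|\ge\sin(\omega/2)$, and consecutive sines differ by at most $2\sin(\omega/2)$. Thus, for these $l$,
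$$
r|U_{l-1}|\le3|U_l|,\qquad U_1,\dots,U_q>0,\qquad-U_{q+1}=rU_q\ge0.15. \tag{18}
$$

*Step 5: divergence.* Let $s_n=s_+$ if $w_n>0$, and $s_n=b$ otherwise. With the convention $w_0=1$, $s_0=0$, the broadcast points satisfy
$$
w_{n+1}=(1+\mu)w_n-\mu w_{n-1}-(1+\mu')s_nw_n+\mu's_{n-1}w_{n-1}\qquad(n\ge1). \tag{19}
$$
Call $n$ a *bounce* if $w_n>0$, $|w_{n-1}|\le4w_n$ and $0\le s_{n-1}\le1$. The index $1$ is a bounce.

Given a bounce $n$, rescale so that $w_n=1$. Let $\iota=0$ if $\mu'=0$ and $\iota=1$ if $\mu'=\mu$, and put $\Lambda=s_+/(1-b)^\iota$. In the first case $U_2=1+\mu-b$. In the second, $U_2=(1+\mu)(1-b)$ and $U_3=U_2^2-\mu(1-b)$. Two applications of (19) give, in both cases,
$$
w_{n+j}=-\Lambda U_{j+\iota}+O(1),\qquad j=1,2.
$$
Extend the two error terms to a solution $E_l$ of the $\chi_b$ recursion. Since $r\ge0.98$, both $E_0$ and $E_1$ are $O(1)$. By (18),
$$
E_l=E_1U_l-r^2E_0U_{l-1}=O(|U_l|)\qquad(1\le l\le q+1).
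$$
While the iterates stay negative, (19) is the $\chi_b$ recursion. For large $C_0$, induction and (17) therefore give
$$
w_{n+j}=-\Lambda U_{j+\iota}\big(1+O(1/\Lambda)\big),\qquad1\le j\le q+1-\iota.
$$
By (18), $n'=n+q+1-\iota$ is again a bounce, and $w_{n'}\ge\Lambda/10\ge2$. The iterates are thus unbounded, a contradiction. ∎

### D. Tuning guidelines

• **More processors (increase $P$).** At a fixed number of steps $S$, Theorem 1 preserves linear speedup if $N$ grows in proportion to $\alpha DP$. The final block momentum is $\beta_N=1-3/(N+1)$, so its distance from $1$ shrinks like $1/P$. This is a quantitative form of the advice in [9] to use more momentum with more processors.

• **Changing $K$.** While $N\ge\alpha DP$, a step size of order $\min\{1/L,\ D\sqrt P/(\sigma S^{3/2})\}$ attains (1). It does not depend on how $S$ is divided into rounds.

• **Switching from M-AVG to W-AVG.** Restart the learner momentum at zero after each averaging. The divergence in Theorem 7 comes from the large weight $h_1$ that constant momentum gives to the first gradient of a round. Schedule (3) has $h_1=1$. The server should use Nesterov's form of momentum, since constant heavy-ball momentum fails to accelerate already for $K=1$ [25].

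## IV. Conclusions

For stateless learners, learner momentum and block momentum multiply when the former is warmed up in each round. They do not multiply when it is constant or decreasing and the server's parameters are fixed. With warm-up, model averaging is fully accelerated, and on quasi-self-concordant objectives $\lceil\alpha DP\rceil$ rounds match communication at every step.

Several questions remain. We have not shown that $\alpha DP$ rounds are necessary, and the bounds involving $\alpha$ hold with constant probability. The nonconvex result uses a proximal anchor. Theorem 7 does not cover learners that keep their momentum buffers, who in the noiseless case can simply continue Nesterov's method. The method has not been tested experimentally.
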